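# Dimension Expansion in Projection Pursuit Gaussian Process Regression: A Sharp Sample Size Threshold at Unlimited Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit Gaussian process regression emulates a computer code by a sum of $M$ ridge processes whose weights maximize the likelihood. Under dimension expansion, the $Md$ weights may far outnumber the $n$ runs. We determine when such a model overfits. For a Matérn correlation of smoothness $\nu$, let $\kappa=\max(1,\lceil\nu\rceil-1)$. Once $n$ exceeds $d^\kappa$ by a logarithmic factor, the training likelihood bounds the prediction error at most inputs, for any response function and simultaneously for all widths and weights. The bound is polynomial in $d$ and does not involve $M$. Unpenalized maximum likelihood therefore adapts to unknown ridge structure even at infinite width. For $\nu>2$ the threshold is sharp up to logarithms. Just below it, every sufficiently wide maximum likelihood fit with a small nugget floor collapses to a polynomial of degree $\kappa$, and cannot learn even a single ridge function.

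## 1 Introduction

Gaussian process surrogates for expensive simulations are usually trained by maximum likelihood. The log-determinant in the likelihood is commonly trusted to prevent overfitting. This trust can be misplaced when the correlation function has many parameters, as Ober et al. (2021) demonstrate for deep kernels.

Projection pursuit Gaussian process regression (PPGPR), due to Chen and Tuo (2020), is an extreme case. It applies an additive Gaussian process to $M$ linear projections of a $d$-dimensional input. Its authors advocate *dimension expansion*, with $M$ larger than $d$ and even close to $n$, so that about $nd$ weights are fitted to $n$ noiseless responses. They report that accuracy depends little on $M$ once $M$ is large. They also observe overfitting after long training, and they leave the choice of tuning parameters and the quantification of uncertainty open.

Existing theory does not cover this regime. Convergence results for kriging with estimated parameters concern kernels whose native spaces are Sobolev spaces, with controlled parameter estimates (Teckentrup, 2020; Wynne et al., 2021), or they estimate only the variance (Karvonen et al., 2020). Gu (2026) proves risk bounds for networks of Gaussian process neurons, using noisy data, constrained parameters, sample splitting, and a fixed or selected width. Infinitely wide ridge models have been analyzed under explicit norm regularization (Bach, 2017; Follain and Bach, 2024). The nearest analogue of our positive result is the self-regularization of nonparametric maximum likelihood for mixture densities (Polyanskiy and Wu, 2020), where the observations are independent and the optimization is convex.

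In this work, we show that the safety of unlimited dimension expansion is decided by the sample size and the smoothness. Above a threshold of order $d^\kappa$, no choice of weights, however numerous, can combine a very good likelihood with poor predictions. Below it, a wide model can do so on any data. For the common choice $\nu=2.5$, the threshold is $d^2$. To our knowledge, this is the first guarantee for likelihood-trained PPGPR that places no restriction on the width.

Section 2 reviews the model. Section 3 gives the error bounds above the threshold, and Section 4 describes the collapse below it. Section 5 contains concluding remarks. All proofs are in the Supplementary Materials at the end of the article.

## 2 Review on projection pursuit Gaussian process regression

Let $P$ be the uniform distribution on $\Omega=[-1,1]^d$. The design points $x_1,\dots,x_n$ are independent draws from $P$, with empirical distribution $P_n$. We observe $Y=(f(x_1),\dots,f(x_n))^T$ for a measurable $f:\Omega\to\mathbb R$.

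### 2.1 Models of arbitrary width

Let $\Phi$ be the Matérn correlation on $\mathbb R$ with spectral density proportional to $(1+\zeta^2)^{-\nu-1/2}$. Its scale parameter is absorbed into the weights. Fix a numerical tolerance $\delta\in(0,1/2]$, typically a large negative power of $n$.

A *model* is a pair $(\mu,\tau)$, where $\mu$ is a probability measure on $\{w\in\mathbb R^d:|w|\le1/\delta\}$ and $\tau\ge\delta$ is a nugget. Its correlation function is
$$\Phi_\mu(h)=\int\Phi(w^Th)\,d\mu(w).$$
The model has *width* $M$ if $\mu$ puts mass $1/M$ on each of $M$ nodes, not necessarily distinct. This is the PPGPR correlation. At width $M=\infty$, every $\mu$ is allowed.

Write $K=(\Phi_\mu(x_i-x_j))_{ij}$, $K_\tau=K+\tau I$ and $r(x)=(\Phi_\mu(x-x_i))_i$. The predictor and the variance estimate are
$$\hat f(x)=r(x)^TK_\tau^{-1}Y,\qquad \hat\sigma^2=Y^TK_\tau^{-1}Y/n .$$
The predictive variance is $\hat V(x)=\hat\sigma^2v(x)$, where $v(x)=1+\tau-r(x)^TK_\tau^{-1}r(x)$.

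After the variance is profiled out, maximizing the likelihood amounts to minimizing
$$G=\hat\sigma^2D,\qquad D=(\det K_\tau)^{1/n}.\tag{1}$$
A *maximum likelihood (ML) fit of width $M$* is a model of width $M$ whose value $\hat G$ of (1) is at most twice the infimum over such models. Chen and Tuo fix the variance and use the loss $l=Y^TK_\tau^{-1}Y+\log\det K_\tau$. Since $G\le e^{l/n-1}$, upper bounds in terms of $G$ also apply to their loss.

### 2.2 The oracle benchmark

Let $H_\mu$ be the reproducing kernel Hilbert space of $\Phi_\mu$ on $\Omega$, with norm $\|\cdot\|_\mu$. The corresponding norm $\|\cdot\|_\Phi$ for $\Phi$ is a multiple of the norm of $H^{\nu+1/2}(\mathbb R)$. Put $\ell=\log(n/\delta)$, $n'=\lfloor n/(2\ell)\rfloor$ and
$$e^2(\mu)=\sum_{j>n'}\lambda_j,$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Phi_\mu$ on $L^2(P)$. For a Gaussian process with covariance $\Phi_\mu$, this is the least integrated mean squared error attainable from $n'$ linear measurements. In particular, an oracle who knows $\mu$ cannot do better with any $n'$-point design.

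Throughout, $\varepsilon\in(0,1/2]$, $k=\lceil\nu\rceil$ and $\kappa=\max(1,k-1)$. Positive constants $c,C,C_0$ depend only on $\nu$. We write $a\lesssim b$ for $a\le C(\ell/\varepsilon)^Cb$. This notation hides no dependence on $d$ or $M$.

## 3 Prediction accuracy at unlimited width

### 3.1 The likelihood bounds the prediction error

**Theorem 1.** *There is a constant $C_0$ with the following property. Suppose that*
$$n\ge C_0\,d^\kappa\ell^2/\varepsilon^2,\tag{2}$$
*and let $f$ be any measurable function. With probability at least $1-1/n$, every model $(\mu,\tau)$ has a set of inputs $x$, of $P$-measure at least $1-\varepsilon$, on which*
$$|f(x)-\hat f(x)|^2\lesssim d^{2\nu\kappa+1}\min\{G,\hat V(x)\},\qquad \hat V(x)\lesssim d^{2\nu\kappa+1}G .$$

Because the theorem holds for all models at once, it covers every iterate of gradient descent under any stopping rule. It also gives a form of uncertainty quantification. After inflation by a factor free of $M$, the plug-in band covers $f$ on most of $\Omega$, and its width is controlled by the training loss. The weights need not be identifiable.

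The mechanism is that a Matérn node carries a whole line of frequencies with a polynomial tail. A model that spreads its spectrum over many places must therefore have a large determinant. If instead the spectrum is concentrated, the predictor is close to a class of functions small enough to generalize.

### 3.2 Oracle inequalities and rates of convergence

It remains to bound the loss that maximum likelihood achieves.

**Theorem 2.** *Assume (2), and fix $\mu$ of width $m\le M\le\infty$. Each of the following holds with probability at least $1-2\varepsilon$ for all ML fits of width $M$.*

*(a) For fixed measurable $f$ and fixed $g\in H_\mu$,*
$$\hat G\lesssim\|f-g\|_{L^2(P)}^2+\|g\|_\mu^2\,\{e^2(\mu)+\delta\}/n .$$

*(b) If $f$ is a centered Gaussian process with covariance $\sigma^2\Phi_\mu$, independent of the design, then $\hat G\lesssim\sigma^2\{e^2(\mu)+\delta\}$.*

**Corollary 1.** *Assume (2) and $\delta\le n^{-2\nu}$. With probability at least $1-3\varepsilon$, every ML fit of width $M$ satisfies the following bounds on a set of $P$-measure at least $1-\varepsilon$.*

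*(a) If $f(x)=m^{-1}\sum_{j=1}^mf_j(w_j^Tx)$ with $m\le M$, $|w_j|=1$ and $\|f_j\|_\Phi\le1$, then*
$$|f-\hat f|\lesssim(d/n)^{1/2}\,(md^\kappa/n)^\nu .$$

*(b) If $f(x)=\int f_w(w^Tx)\,d\mu(w)$ for a probability measure $\mu$ on the unit sphere, with $\|f_w\|_\Phi\le1$, and if $M\ge n$, then*
$$|f-\hat f|\lesssim d^{\nu\kappa+1/2}\,n^{-1/2}.$$

Thus the single choice $M=n$ gives the univariate rate for a fixed number of ridges, and the rate $n^{-1/2}$ for infinite mixtures of the type studied by Barron (1993). Surplus nodes do not affect either bound.

### 3.3 Uniform error

In fixed dimension, the exceptional set can be removed away from the boundary.

**Theorem 3.** *Fix $d$, $\varepsilon$, $A>0$ and $\Omega'=[-a,a]^d$ with $0<a<1$, and let $\delta=n^{-A}$. Let $f\in H_\mu$, where $\mu$ has width $m\le M\le\infty$. For $n\ge C'$, with probability at least $1-2\varepsilon$, every ML fit of width $M$ satisfies*
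$$\sup_{\Omega'}|f-\hat f|+\sqrt n\,\|f-\hat f\|_{L^2(\Omega')}\le C'(\log n)^C\,\|f\|_\mu\{e(\mu)+\sqrt\delta\}.$$
*Here $C'$ depends only on $\nu,d,\varepsilon,A$ and $a$.*

For the functions of Corollary 1(a), with $m$ fixed and $A\ge2\nu$, this gives $n^{-\nu}$ in the uniform norm and $n^{-\nu-1/2}$ in $L^2$, up to logarithms. These are the optimal rates for one univariate function in $H^{\nu+1/2}$.

## 4 Collapse below the threshold

**Theorem 4.** *Let $\nu>2$. There are constants $c,C$ such that, if*
$$4d\ell^2\le n\le c\,d^\kappa\qquad\text{and}\qquad M\ge Cn/d,$$
*then the following holds with probability at least $1-2/n$. For every $f$ with $|f|\le1$ and every ML fit of width $M$:*

*(a) $\hat G\le n^C\delta^c$;*

*(b) there is a polynomial $p$ of degree at most $\kappa$ with $\sup_\Omega|\hat f-p|\le n^C\delta^c$.*

The proof shrinks all weights toward zero. Such flat limits are well known (Barthelmé and Usevich, 2021), and Karvonen and Oates (2023) show that maximum likelihood selects one when the data are constant. With dimension expansion, it does so for arbitrary data. Combining Theorem 4 with Corollary 1 gives a phase transition.

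**Corollary 2.** *Let $\nu>2$, $M\ge n$ and $\delta=n^{-A}$, with $A$ fixed and sufficiently large in terms of $\nu$. Let $f(x)=x_{(1)}^{\kappa+1}$, a function of the first coordinate alone.*

*(a) If $4d\ell^2\le n\le cd^\kappa$, then with probability at least $1-2/n$, every ML fit has $|f-\hat f|\ge c$ on at least half of $\Omega$.*

*(b) If (2) holds, then with probability at least $1-3\varepsilon$, every ML fit has $|f-\hat f|\lesssim(d/n)^{1/2}$ outside a set of $P$-measure $\varepsilon$.*

For $\nu=2.5$, the error thus falls from a constant to about $d^{-1/2}$ as $n$ crosses a logarithmic window around $d^2$.

The proof of Theorem 4(a) also applies to the Gaussian correlation, with $\kappa\ge2$ any fixed integer and constants depending on $\kappa$. Since $f$ may consist of unpredictable signs on a fine grid, no sample size polynomial in $d$ yields an analogue of Theorem 1 for that correlation.

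## 5 Discussion

We have shown that dimension expansion needs no control of the width once $n$ is somewhat larger than $d^\kappa$, and that for $\nu>2$ it fails just below this size. The failure agrees qualitatively with the overfitting reported by Chen and Tuo at $\nu=2.5$ and $n=5d$. It is not an analysis of their experiments, since Theorem 4 concerns large $d$ and an estimated variance.

The proof of Theorem 1 uses only the spectral properties (S1) and (S2) below. It therefore extends, for example, to all mixtures of anisotropic Matérn correlations $\Phi(|Bh|)$ over $d\times d$ matrices with $\|B\|\le1/\delta$.

Several limitations remain. We do not claim that the factor $d^{2\nu\kappa+1}$ is optimal, and the resulting bands are conservative. The rates concern nearly global maximizers of the likelihood, which gradient descent may not find. The design is an independent sample, and Latin hypercube designs would require a further argument.

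## Supplementary Materials

### S1 Spectral preliminaries

The spectral measure $\rho$ of $\Phi_\mu$ is the law of $\xi=\zeta w$, where $\zeta$ has the Matérn spectral density and $w\sim\mu$ is independent of $\zeta$. Every $g\in H_\mu$ can be written as
$$g(x)=\int\varphi(\xi)e^{i\xi^Tx}\,d\rho(\xi),\qquad\|\varphi\|_{L^2(\rho)}=\|g\|_\mu .$$
For $t\ge1$, the density of $t\zeta$ is at most $t^{2\nu}$ times that of $\zeta$. Hence, for every Borel set $E$,
$$\rho\{\xi:t\xi\in E\}\le t^{2\nu}\rho(E).\tag{S1}$$
Since $|w|\le1/\delta$, there is $F\ge1$, independent of $\mu$, with
$$\rho\{|\xi|>F\}\le\delta/n,\qquad\log F\le C\ell.\tag{S2}$$

We measure the spread of the spectrum by
$$T(N)=\inf\big\{\rho\{\operatorname{dist}(\xi,S)>1\}:\ 0\in S\subset\mathbb R^d,\ |S|\le N\big\}.$$
Choose $S_0$ attaining this infimum within $\delta$. Put $J=\lceil\log_2(1/\delta)\rceil$ and $S_1=\bigcup_{j=0}^J2^{-j}S_0$. By (S1), $\rho\{\operatorname{dist}(\xi,S_1)>2^{-j}\}\le4^{j\nu}(T(N)+\delta)$ for $0\le j\le J$. Summing over dyadic distances and using $k\ge\nu$ gives
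$$\int\min\{1,\operatorname{dist}(\xi,S_1)\}^{2k}\,d\rho\le C\ell\,(T(N)+\delta).\tag{S3}$$

We also use the standard identity
$$n\hat\sigma^2=\min_{g\in H_\mu}\big\{\|g\|_\mu^2+n\tau^{-1}P_n(f-g)^2\big\},\tag{S4}$$
whose minimizer is $\hat f$. In particular, $\|\hat f\|_\mu^2\le n\hat\sigma^2$ and $P_n(f-\hat f)^2\le\tau\hat\sigma^2\le G$.

### S2 A spread spectrum forces a large determinant

**Lemma 1.** *Let $n\ge\max(64,d\ell^2/\varepsilon^2)$. With probability at least $1-n^{-2}$, for every model and every integer $1\le N\le n/(d\ell^2)$,*
$$T(N)+\tau\lesssim(n/N)^{2\nu}D .$$
*The same bound holds with $v(x)$ in place of $D$, outside a set of $P$-measure $C\varepsilon$.*

*Proof.* Put $b=T(N)-\delta$. Since $D$ and $v(x)$ are at least $\tau\ge\delta$, we may assume $b>0$.

*Step 1: a spread part of the spectrum.* We construct a probability measure $\rho_1$ on $\{1<|\xi|\le F\}$ such that $b\rho_1\le\rho$ and every ball of radius $1/8$ has $\rho_1$-mass at most $1/N$.

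Let $\rho_0$ be the restriction of $\rho$ to $\{1<|\xi|\le F\}$. Call a point *heavy* if the closed ball of radius $1/4$ around it has $\rho_0$-mass at least $b/N$. If there are $N$ heavy points at mutual distances greater than 1, let $\rho_1$ be the average of the normalized restrictions of $\rho_0$ to their balls. A ball of radius $1/8$ meets at most one of these.

Otherwise, a maximal such family $S$ has at most $N-1$ points. The set $E=\{\operatorname{dist}(\xi,S)>1\}$ contains no heavy point, and $\rho_0(E)\ge b$ by (S2) and the definition of $T(N)$. Let $\rho_1$ be the normalized restriction of $\rho_0$ to $E$. A ball of radius $1/8$ that meets $E$ lies within $1/4$ of a point that is not heavy, so its $\rho_1$-mass is at most $1/N$.

*Step 2: mixtures of $N$ rays.* Put $q=n\ell^2/(N\varepsilon^2)$, so that $d\ell^4\le q\le qN\le n^2$. For $\omega=(\xi_1,\dots,\xi_N)$, let $\rho_\omega$ be the law of $t\xi_j$, with $t$ uniform on $[q,2q]$ and $j$ uniform on $\{1,\dots,N\}$. Let $\chi_\omega$ be its characteristic function, and set
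$$\theta(\omega)=2\big\{n\,\mathbb E|\chi_\omega(X-X')|^2\big\}^{1/2},$$
where $X,X'\sim P$ are independent. Now draw $\xi_1,\dots,\xi_N$ independently from $\rho_1$. By (S1),
$$\rho\ge b'\,\mathbb E_\omega\rho_\omega,\qquad b'=(2q)^{-2\nu}b\le1.\tag{S5}$$
We claim that
$$\mathbb E_\omega\theta(\omega)\le C\varepsilon/\ell.\tag{S6}$$

Let $Q$ be the law of $(1+1/d)X+\beta Z$, where $Z$ is an independent standard normal vector and $\beta^{-1}=d\sqrt{2\log4d}$. On $[-1,1]$, each coordinate has density at least $\frac12(1+1/d)^{-1}(1-1/(2d))$. Hence $P\le6Q$, and
$$\mathbb E|\chi_\omega(X-X')|^2\le36\iint|\hat Q(y-y')|^2\,d\rho_\omega(y)\,d\rho_\omega(y'),\tag{S7}$$
where the characteristic function satisfies $|\hat Q(y)|^2\le e^{-\beta^2|y|^2}$.

By the cube slicing theorem (Ball, 1986), $u^TX$ has density at most $1/\sqrt2$ for every unit vector $u$. The same then holds under $Q$. The image of $e^{-iy^Tx}dQ(x)$ under $x\mapsto u^Tx$ has a density dominated in modulus by this marginal density. Plancherel's theorem therefore gives, for all $y$ and all $\xi\ne0$,
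$$\frac1q\int_q^{2q}|\hat Q(t\xi-y)|^2\,dt\le\frac{2\pi}{q|\xi|}.\tag{S8}$$
Thus the pairs on the same ray contribute at most $C/(qN)$ to (S7).

For two different rays, condition on the point $y'=qz$ on the second, so that $|z|>1$. Let $U$ be the $1/16$-neighborhood of the segment from $z/2$ to $z$. It is covered by $C|z|$ balls of radius $1/8$, so $\rho_1(U)\le C|z|/N$. On $U$ we have $|\xi|\ge|z|/4$, so by (S8) the expected contribution of $\xi\in U$ is at most $C/(qN)$. For $\xi\notin U$ and $t\in[q,2q]$, we have $|t\xi-y'|\ge q/16$. The integrand is then at most $e^{-\beta^2q^2/256}\le Cn^{-2}\le C/(qN)$. Hence $\mathbb E_\omega\theta^2\le Cn/(qN)$, which proves (S6).

*Step 3: the predictive variance.* Let $e_x(\xi)=e^{i\xi^Tx}$, a unit vector in $L^2(\rho_\omega)$. The operator $\mathbb E(e_X\otimes e_X)$ has squared Hilbert–Schmidt norm $\mathbb E|\chi_\omega(X-X')|^2$. So every orthogonal projection $\Pi$ of rank at most $n$ satisfies
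$$\mathbb E\|\Pi e_X\|^2\le\theta(\omega)/2.\tag{S9}$$
Let $\Pi_\omega$ project onto the span of $e_{x_1},\dots,e_{x_n}$. By (S5),
$$v(x)-\tau\ge\min_{\alpha\in\mathbb C^n}\int\Big|e_x-\sum_j\alpha_je_{x_j}\Big|^2d\rho\ge b'\big(1-\mathbb E_\omega\|\Pi_\omega e_x\|^2\big).$$
By (S6), (S9) and Markov's inequality, $v(x)\ge\tau+b'/2$ outside a set of measure $C\varepsilon$. Since $q\lesssim n/N$, this proves the assertion about $v$.

*Step 4: the determinant.* Let $B_\omega=(\chi_\omega(x_i-x_j))_{ij}$. By (S5) and the concavity of $\log\det$,
$$\log\det K_\tau\ge\mathbb E_\omega\log\det(b'B_\omega+\tau I).\tag{S10}$$
This step removes the width, because $\omega$ has only $Nd$ coordinates whatever $\mu$ may be.

Fix $\omega$. Call an index $i$ *bad* if the squared distance in $L^2(\rho_\omega)$ from $e_{x_i}$ to the span of $e_{x_1},\dots,e_{x_{i-1}}$ is less than $1/2$. By (S9), this has conditional probability at most $\theta(\omega)$ given the earlier points. The number $n_\omega$ of bad indices thus satisfies $\mathbb Ee^{n_\omega}\le e^{2n\theta(\omega)}$.

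Take a $\delta n^{-4}$-net of $\{|\xi|\le F\}$ with at most $e^{Cd\ell}$ points. By a union bound, with probability at least $1-n^{-2}$,
$$n_\omega\le2n\theta(\omega)+CNd\ell$$
for every $N$ in the stated range and every $\omega$ with entries in the net. This event does not depend on the model.

Round an arbitrary $\omega$ to $\bar\omega$ in the net. On $\Omega-\Omega$, this changes $\chi_\omega$ by at most $4\delta n^{-3/2}$. Hence $\|B_\omega-B_{\bar\omega}\|\le\delta/2$ and $\theta(\bar\omega)\le\theta(\omega)+4/n$. Every Cholesky pivot of $b'B_{\bar\omega}+\tau I/2$ is at least $\tau/2$, and it is at least $(b'+\tau)/2$ if its index is not bad. Since $\tau/(b'+\tau)\ge\delta/2\ge e^{-\ell}$,
$$\frac1n\log\det(b'B_\omega+\tau I)\ge\log\frac{b'+\tau}2-\ell\Big\{2\theta(\omega)+\frac{CNd\ell}n\Big\}.$$
Average over $\omega$ and use (S6), (S10) and $Nd\ell^2\le n$. This gives $D\ge c(b'+\tau)$, as required. ∎

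### S3 A concentrated spectrum gives a simple predictor

Assume (2). For a small constant $c_1$, put
$$N=\lfloor c_1\varepsilon^2n/(d^\kappa\ell^2)\rfloor,\qquad N'=\lfloor c_1\varepsilon^2n/(d\ell)\rfloor,\qquad T=T(N).$$
Both integers are positive when $C_0$ is large. Let $\mathcal G$ be a $(\delta/n)$-net of $\{|\xi|\le F+1\}$ with $\log|\mathcal G|\le Cd\ell$. Let $\mathcal V$ consist of all functions
$$\operatorname{Re}\Big\{\sum_{s\in S}p_s(x)e^{is^Tx}+\sum_{s\in S'}c_se^{is^Tx}\Big\},$$
where $S,S'\subset\mathcal G$, $|S|\le(J+1)N$, $|S'|\le N'$, $c_s\in\mathbb C$, and the $p_s$ are complex polynomials of degree less than $k$. Write $\|h\|_1=(P+P_n)|h|$.

**Lemma 2.** *Fix a measurable $f$. With probability at least $1-n^{-2}$, the following holds for all measurable $h$ and all $a\ge0$. If $P_n|f-h|\le a$, and $\|h-g\|_1\le a$ for some $g\in\mathcal V$, then $P\{|f-h|>3a/\varepsilon\}\le3\varepsilon$.*

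*Proof.* For fixed $S,S'$, the functions $g$ form a linear space of dimension $d_0\le C(\ell Nd^\kappa+N')$. As $g$ and $t$ vary, each of the families $\{f-g>t\}$ and $\{g-f>t\}$ has VC dimension at most $d_0+1$. There are at most $\exp\{Cd\ell(\ell N+N')\}$ pairs $S,S'$. By Sauer's lemma, the sets $\{|f-g|>t\}$ with $g\in\mathcal V$ have shatter coefficient $\mathcal S_n\le\exp(Cc_1\varepsilon^2n)$.

The Vapnik–Chervonenkis inequality bounds the probability that $|P-P_n|>\varepsilon$ on one of these sets by $8\mathcal S_ne^{-n\varepsilon^2/32}$ (Devroye et al., 1996, Theorem 12.5). This is at most $n^{-2}$ for small $c_1$ and large $C_0$.

Outside that event, $P_n|f-g|\le2a$ implies $P\{|f-g|>2a/\varepsilon\}\le2\varepsilon$. Also, $P\{|h-g|>a/\varepsilon\}\le\varepsilon$ by Markov's inequality. ∎

**Lemma 3.** *With probability at least $1-n^{-2}$, for every $\mu$ and every $g\in H_\mu$ there is $g'\in\mathcal V$ with*
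$$\|g-g'\|_1^2\lesssim\|g\|_\mu^2\,d\,(T+\delta)/n .$$
*The set $S$ used in $g'$ depends only on $\mu$.*

*Proof.* We first describe the event. For $I\subset\{1,\dots,n\}$, the matrix with rows $x_i$, $i\in I$, has norm at most $C(\sqrt d+\sqrt{|I|}+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $t^2=5|I|\log n$. With probability at least $1-n^{-2}$,
$$\sum_{i\in I}(u^Tx_i)^2\le C(d+|I|\ell)$$
for all $I$ and all unit vectors $u$.

Let $R$ be a large multiple of $\sqrt\ell$, and take $I=\{i:|u^Tx_i|>R\}$. The term $C|I|\ell$ is at most half of the left side, so $\sum_I(u^Tx_i)^2\le Cd$. Now use $|u^Tx|\le\sqrt d$, $n\ge d^\kappa$, and Hoeffding's inequality for $P$. Uniformly in $u$, we obtain
$$\big\||u^Tx|^k1_{\{|u^Tx|>R\}}\big\|_1\le\frac{Cd^{(\kappa+1)/2}}n\le C\sqrt{\frac dn},\qquad\big\||u^Tx|^{2k}\big\|_1\lesssim d.\tag{S11}$$

Next we decompose each plane wave. Round the points of $S_1$ in $\{|\xi|\le F+1\}$ to $\mathcal G$, and call the resulting set $S$. For $|\xi|\le F$, let $\bar\xi$ be a nearest point of $\mathcal G$, and put $a_\xi=\min\{1,\operatorname{dist}(\bar\xi,S)\}$. By (S3), $\int_{|\xi|\le F}a_\xi^{2k}\,d\rho\lesssim T+\delta$.

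If $a_\xi<1$, let $s\in S$ be nearest to $\bar\xi$ and set
$$p_\xi(x)=e^{is^Tx}\sum_{j<k}\frac{\{i(\bar\xi-s)^Tx\}^j}{j!}.$$
If $a_\xi=1$, set $p_\xi=0$. Put $y_\xi=e^{i\bar\xi^Tx}-p_\xi$. For $|\xi|>F$, set $a_\xi=0$ and $p_\xi=y_\xi=0$. Then $e^{i\xi^Tx}=p_\xi+y_\xi+z_\xi$, where for suitable unit vectors $u_\xi$,
$$|y_\xi(x)|\le a_\xi^k\max(1,|u_\xi^Tx|)^k,\qquad\int\sup_\Omega|z_\xi|^2\,d\rho\le2\delta/n.\tag{S12}$$

Integrate this decomposition against $\varphi\,d\rho$. The first term has the form of the sum over $S$ in $\mathcal V$. The third is uniformly at most $\|g\|_\mu\sqrt{2\delta/n}$.

For the second, we use Maurey's sampling argument, as in Barron (1993). Put $\mathcal A=\int|\varphi|a_\xi^k\,d\rho$, so that $\mathcal A^2\lesssim\|g\|_\mu^2(T+\delta)$. If $\mathcal A=0$, the term vanishes. Otherwise, draw $N'$ independent frequencies from $|\varphi|a_\xi^k\,d\rho/\mathcal A$, and average the functions $\mathcal A\,(\varphi/|\varphi|)\,y_\xi/a_\xi^k$. The average is unbiased for $\int\varphi y_\xi\,d\rho$.

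Split each summand according to whether $|u_\xi^Tx|\le R$. The first part is bounded by $\mathcal AR^k$, so its average has expected error at most $\mathcal AR^k/\sqrt{N'}$ at every $x$. By (S11), the other part has $\|\cdot\|_1$-norm at most $C\mathcal A\sqrt{d/n}$ for every $\xi$. Hence some sample has total error $\lesssim\mathcal A\sqrt{d/n}$. Take $S'$ to be its rounded frequencies, and take real parts. ∎

### S4 Proof of Theorem 1

Work on the events of Lemmas 1 and 3, and of Lemma 2 for both $f$ and the zero function. Their intersection has probability at least $1-4n^{-2}\ge1-1/n$. Fix any model. Lemma 1 gives
$$T+\tau\lesssim d^{2\nu\kappa}\min\{D,v(x)\}\tag{S13}$$
outside a set of measure $C\varepsilon$.

By (S4), $P_n|f-\hat f|\le\hat\sigma\sqrt\tau$ and $\|\hat f\|_\mu^2\le n\hat\sigma^2$. Apply Lemma 3 to $\hat f$, and then Lemma 2 with $h=\hat f$. We obtain $|f-\hat f|^2\lesssim d\hat\sigma^2(T+\tau)$ outside a set of measure $3\varepsilon$. Together with (S13), this is the first bound.

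For the second, keep the design and the model fixed. Let $Z(x)=\int e^{i\xi^Tx}dW(\xi)$ be the spectral representation of an auxiliary Gaussian process with covariance $\Phi_\mu$. Let $\hat Z$ be its conditional mean given its values on the design, observed with independent $N(0,\tau)$ errors. Then $h=Z-\hat Z$ has variance $v(x)-\tau$, which is at most $\tau$ at the design points. Moreover, $\mathbb E\|\hat Z\|_\mu^2=\operatorname{tr}(KK_\tau^{-1})\le n$.

By (S11) and (S12), $Z_0=\operatorname{Re}\int p_\xi\,dW$ satisfies $\mathbb E\|(Z-Z_0)^2\|_1\lesssim d(T+\delta)$. Let $g'$ approximate $\hat Z$ as in Lemma 3. Both functions use the same set $S$, so $Z_0-g'\in\mathcal V$.

By Markov's inequality, there is a deterministic $a>0$ with $a^2\lesssim d(T+\tau)$ such that, with probability at least $1-\varepsilon$, both $P_n|h|\le a$ and $\|h-(Z_0-g')\|_1\le a$. Lemma 2 for the zero function now gives
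$$\mathbb E\,P\{|h|>3a/\varepsilon\}\le4\varepsilon .$$
A centered normal variable exceeds its standard deviation in absolute value with probability above $0.3$. Hence $v(x)-\tau\le9a^2/\varepsilon^2$ outside a set of measure $14\varepsilon$. By Lemma 1, $v(x)\lesssim d^{2\nu\kappa+1}D$ outside that set. Multiply by $\hat\sigma^2$, and replace $\varepsilon$ by $\varepsilon/C$ throughout. ∎

### S5 Proofs of Theorem 2 and Corollary 1

For finite $M$, repeat each of the $m$ nodes $\lfloor M/m\rfloor$ or $\lceil M/m\rceil$ times. This gives a measure of width $M$ between $\mu/2$ and $2\mu$. Each of $\hat\sigma^2$ and $D$ changes by a factor of at most 2. Hence, for all $M\ge m$ and $\tau\ge\delta$,
$$\hat G\le8\,G(\mu,\tau).\tag{S14}$$

Truncate the Mercer expansion of $\Phi_\mu$ after $n'$ terms. This writes $K$ as a matrix of rank at most $n'$ plus a positive semidefinite matrix of expected trace $ne^2(\mu)$. So with probability at least $1-\varepsilon$, the eigenvalues of $K$ other than the largest $n'$ sum to at most $ne^2(\mu)/\varepsilon$. Bound the largest ones by $n$, and apply the arithmetic–geometric mean inequality to the rest. For all $\tau\ge\delta$,
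$$D(\mu,\tau)\le(1+n/\delta)^{n'/n}\{\tau+2e^2(\mu)/\varepsilon\}\lesssim\tau+e^2(\mu).\tag{S15}$$

For Theorem 2(a) with $g\ne0$, choose
$$\tau=e^2(\mu)+\delta+nP_n(f-g)^2/\|g\|_\mu^2 .$$
By (S4), $\hat\sigma^2\le2\|g\|_\mu^2/n$. Then (S14) and (S15) give
$$\hat G\lesssim\|g\|_\mu^2\{e^2(\mu)+\delta\}/n+P_n(f-g)^2 .$$
For $g=0$, the same bound follows by letting $\tau\to\infty$. Markov's inequality for $P_n(f-g)^2$ completes (a).

For (b), take $\tau=\delta$. Then $n\hat\sigma^2/\sigma^2$ is stochastically dominated by $\chi^2_n$. So $\hat\sigma^2\le\sigma^2/\varepsilon$ with probability at least $1-\varepsilon$, and (S14) and (S15) apply. ∎

For Corollary 1(a), let $\mu$ be uniform on $w_1,\dots,w_m$, so that $\|f\|_\mu\le1$. We show that $e^2(\mu)\lesssim(m/n)^{2\nu}+\delta$. This is trivial if $n'<m(k+1)$. Otherwise, divide $[-\sqrt{2\ell},\sqrt{2\ell}]$ into $\lfloor n'/(m(k+1))\rfloor$ intervals of equal length $h\lesssim m/n$.

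Piecewise polynomials of degree $k$ in the variables $w_j^Tx$ span a space of dimension at most $n'$. On each interval, they approximate $e^{i\zeta t}$ within $\min(1,|\zeta|h)^{k+1}$. The mean square of this bound over $\zeta$ is at most $Ch^{2\nu}$. Also, $P\{|w_j^Tx|>\sqrt{2\ell}\}\le\delta$ by Hoeffding's inequality. This proves the bound on $e^2(\mu)$. Now apply Theorem 2(a) with $g=f$, and then Theorem 1.

For Corollary 1(b), draw $w_1,\dots,w_n$ from $\mu$ and put $g=n^{-1}\sum_jf_{w_j}(w_j^Tx)$. Since $|f_w|\le1$, some draw has $\|f-g\|_{L^2(P)}^2\le1/n$. For the uniform measure on these nodes, $g$ has norm at most 1 and $e^2\le1$. Apply Theorems 2(a) and 1. ∎

### S6 Proof of Theorem 3

In this proof, multiplicative constants may also depend on $d,\varepsilon,A$ and $a$. We use compressed sensing in the spirit of Jahn et al. (2023).

Expand functions in the basis $e^{i\pi j^Tx}$, $j\in\mathbb Z^d$, of $L^2(P)$. Let $\|h\|_W$ be the sum of the absolute coefficients of $h$. Let $\sigma_L(h)$ be this sum without its $L$ largest terms, and let $t(h)$ be its part outside $\Gamma=\{|j|\le F+n\}$. Put $L=\lfloor c'n/\log^4n\rfloor$, with $c'$ small.

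The set $\Gamma$ has size polynomial in $n$. So with probability at least $1-n^{-2}$, the matrix $n^{-1/2}(e^{i\pi j^Tx_i})_{i\le n,\,j\in\Gamma}$ has restricted isometry constant at most $1/2$ at order $2L$ (Foucart and Rauhut, 2013, Theorem 12.31). By Theorem 6.13 there, for $h$ with frequencies in $\Gamma$, the $L$ largest coefficients have Euclidean norm at most $L^{-1/2}\sigma_L(h)+C(P_n|h|^2)^{1/2}$. Consequently, for all $h$ with $\|h\|_W<\infty$,
$$\|h\|_W+\sqrt L\,\|h\|_{L^2(P)}\le C\big\{\sigma_L(h)+\sqrt L\,(P_n|h|^2)^{1/2}+\sqrt L\,t(h)\big\}.\tag{S16}$$

Let $0\le\psi\le1$ be smooth, equal to 1 on $\Omega'$, and supported in the interior of $\Omega$. We claim that on the event of Lemma 1, for every model and every $g\in H_\mu$,
$$\sigma_{\lfloor L/2\rfloor}(\psi g)+\sqrt L\,t(\psi g)\lesssim\|g\|_\mu\sqrt D.\tag{S17}$$
Let $j(\xi)$ be an integer point nearest to $\xi/\pi$. For every $B>0$, smoothness of $\psi$ gives
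$$\psi(x)e^{i\xi^Tx}=\sum_{z\in\mathbb Z^d}c_z(\xi)e^{i\pi(j(\xi)+z)^Tx},\qquad|c_z(\xi)|\le C_B(1+|z|)^{-B}.$$
Integrate against $\varphi\,d\rho$. For large $B$, the terms with $|\xi|>F$ or $|z|>n^{1/(2d+2)}$ have total $W$-norm at most $C'\|g\|_\mu\sqrt{\delta/n}$. All other terms have frequencies in $\Gamma$.

For each remaining $z$, put $N_z=\lfloor c''L(1+|z|)^{-d-1}\rfloor$. For large $n$, we have $1\le N_z\le n/(d\ell^2)$. Choose centers attaining $T(N_z)$ within $\delta$. The $\xi$ within distance 1 of these centers produce at most $C'N_z$ frequencies. Over all $z$, this makes at most $L/2$ frequencies if $c''$ is small. By Cauchy–Schwarz and Lemma 1, the other $\xi$ contribute $W$-norm at most
$$\|g\|_\mu\sum_zC_B(1+|z|)^{-B}\sqrt{T(N_z)+\delta}\lesssim\|g\|_\mu\sqrt D\sum_z(1+|z|)^{-B+\nu(d+1)} .$$
The sum converges for large $B$, which proves (S17).

Apply (S16) to $h=\psi(f-\hat f)$. Use (S17) for $f$ with the model $(\mu,\delta)$, and for $\hat f$ with the fitted model. By (S4), the right side of (S16) is $\lesssim\|f\|_\mu\sqrt{D(\mu,\delta)}+\sqrt{n\hat G}$. By (S14) and (S4), $n\hat G\le8\|f\|_\mu^2D(\mu,\delta)$. The theorem follows from (S15) and $\sup|h|\le\|h\|_W$. ∎

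### S7 Proofs of Theorem 4 and Corollary 2

We use the inequality of Carbery and Wright (2001): a nonzero polynomial $p$ of degree at most $j$ satisfies
$$P\{|p|\le t\|p\|_{L^2(P)}\}\le Cj\,t^{1/j},\tag{S18}$$
with an absolute constant $C$. By taking $c$ small in Theorem 4, we may assume that $d$ and $n$ are large.

*Step 1: interpolation by few ridge powers.* Split the coordinates into two halves. Consider the monomials $x_Ix_{(j)}$, where $x_I$ is a product of $\kappa-1$ distinct coordinates from the first half and $x_{(j)}$ is a coordinate from the second. Since $d\le n\le cd^\kappa$, we can select $n$ of them using at most $\lceil2n/d\rceil$ sets $I$. They are orthogonal in $L^2(P)$, with norm $3^{-\kappa/2}$.

Their $n\times n$ evaluation matrix has independent rows. Apply (S18) to the inner product of a row with a unit vector orthogonal to the other rows. With probability at least $1-1/n$, every row is at distance at least $n^{-C}$ from the span of the others. The inverse matrix then has norm at most $n^C$.

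Thus every $Y\in[-1,1]^n$ is interpolated by $\sum_Ix_IL_I(x)$, where the $L_I$ are linear forms of norm at most $n^C$. By polarization, a product of $\kappa$ linear forms is a combination of $2^\kappa$ powers of linear forms. Hence
$$Y_i=\sum_{j=1}^m\alpha_j(u_j^Tx_i)^\kappa,\qquad m\le Cn/d,\quad|u_j|\le1,\quad|\alpha_j|\le n^C .$$

*Step 2: a model with very small loss.* Put $\gamma=(\nu-\kappa)/2\in(0,1/2]$, so that $\mathbb E|\zeta|^{2\kappa+2\gamma}<\infty$. For the Gaussian correlation, take $\gamma=1/2$. We use the bound
$$\Big|e^{it}-\sum_{j\le\kappa}(it)^j/j!\Big|\le C|t|^{\kappa+\gamma}.\tag{S19}$$
The moment matrix of $\zeta$ up to degree $\kappa$ is nonsingular. So there is a polynomial $\varphi$ of degree at most $\kappa$ with $\mathbb E\{(i\zeta)^j\varphi(\zeta)\}=\kappa!\,1_{\{j=\kappa\}}$ for $0\le j\le\kappa$. The function $g_0(t)=\operatorname{Re}\mathbb E\{\varphi(\zeta)e^{i\zeta t}\}$ satisfies $\|g_0\|_\Phi\le C$ and $|g_0(t)-t^\kappa|\le C|t|^{\kappa+\gamma}$.

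Let $\eta=\delta^{1/(2\kappa+2\gamma)}$. Consider the model with nodes $\eta u_1,\dots,\eta u_m$ and $\tau=\delta$. The function
$$g(x)=\eta^{-\kappa}\sum_j\alpha_jg_0(\eta u_j^Tx)$$
has norm at most $n^C\eta^{-\kappa}$ and residuals at most $n^C\eta^\gamma$. By (S4), $\hat\sigma^2\le n^C\eta^{-2\kappa}$.

The vectors $((u_j^Tx_i)^s)_{i\le n}$, with $j\le m$ and $0\le s\le\kappa$, span a space of dimension at most $m'=(\kappa+1)m$. By (S19), the compression of $K$ to its orthogonal complement has trace at most $n^C\eta^{2\kappa+2\gamma}=n^C\delta$. Hence $D\le n^C\delta^{1-m'/n}$, and
$$G\le n^C\delta^{\gamma/(\kappa+\gamma)-m'/n}.$$
Since $m'/n\le C/d$ and $d$ is large, the exponent of $\delta$ is at least $\gamma/(2\kappa+2\gamma)$. Part (a) follows from (S14).

*Step 3: a very small loss forces a polynomial.* Apply Lemma 1 with $N=1$ and $\varepsilon=1/2$. Then $S_1=\{0\}$ in (S3). With probability at least $1-n^{-2}$, every model therefore satisfies
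$$\int\min(1,|\xi|)^{2k}\,d\rho\le n^CD,\qquad k=\kappa+1 .$$
In the spectral representation of $\hat f$, replace $e^{i\xi^Tx}$ by its Taylor polynomial of degree $\kappa$ when $|\xi|\le1$, and by zero otherwise. The error on $\Omega$ is at most $d^{k/2}\min(1,|\xi|)^k$. The real part $p$ of the resulting integral is a polynomial of degree at most $\kappa$. By Cauchy–Schwarz,
$$\sup_\Omega|\hat f-p|^2\le n\hat\sigma^2\cdot d^kn^CD .$$
For an ML fit, this is at most $\hat G$ times a fixed power of $n$. Part (b) follows after adjusting $c$ and $C$. ∎

For Corollary 2(a), the Legendre polynomial of degree $\kappa+1$ in $x_{(1)}$ is orthogonal to every polynomial of degree at most $\kappa$. Hence $\|f-p\|_{L^2(P)}$ is bounded below by a positive constant. By (S18), so is $|f-p|$ on at least half of $\Omega$. For large $A$, the error $n^{C-cA}$ in Theorem 4(b) is less than half of this bound.

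For Corollary 2(b), the function $t^{\kappa+1}$ on $[-1,1]$ extends to a smooth function of compact support. Apply Corollary 1(a) with $m=1$, and use $d^\kappa\le n$. ∎

## References

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research* 18(19), 1–53.

Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society* 97, 465–473.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 930–945.

Barthelmé, S. and K. Usevich (2021). Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications* 42, 17–57.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

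Chen, G. and R. Tuo (2020). Projection pursuit Gaussian process regression. arXiv:2004.00667.

Devroye, L., L. Györfi, and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Follain, B. and F. Bach (2024). Enhanced feature learning via regularisation: Integrating neural networks and kernel methods. arXiv:2407.17280.

Foucart, S. and H. Rauhut (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Gu, M. (2026). GNet: A scalable and flexible Gaussian process network with nonparametric neurons. arXiv:2607.10735.

Jahn, T., T. Ullrich, and F. Voigtlaender (2023). Sampling numbers of smoothness classes via $\ell^1$-minimization. *Journal of Complexity* 79, 101786.

Karvonen, T. and C. J. Oates (2023). Maximum likelihood estimation in Gaussian process regression is ill-posed. *Journal of Machine Learning Research* 24(120), 1–47.

Karvonen, T., G. Wynne, F. Tronarp, C. Oates, and S. Särkkä (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA Journal on Uncertainty Quantification* 8, 926–958.

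Ober, S. W., C. E. Rasmussen, and M. van der Wilk (2021). The promises and pitfalls of deep kernel learning. *Proceedings of Machine Learning Research* 161, 1206–1216.

Polyanskiy, Y. and Y. Wu (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Teckentrup, A. L. (2020). Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. *SIAM/ASA Journal on Uncertainty Quantification* 8, 1310–1337.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wynne, G., F.-X. Briol, and M. Girolami (2021). Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *Journal of Machine Learning Research* 22(123), 1–40.
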